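# Parallel Online Clustering of Bandits with Migrating Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems learn faster when they pool users with the same preferences. Cheng, Pan and Maghsudi (2023) bound the regret of such pooling for $n$ users who are served in parallel, belong to $m$ clusters, and never change cluster. We remove the last hypothesis, keep their separation and regularity assumptions, and determine the minimax regret. For a fixed number of actions per round, a long horizon $T$, and $S$ unannounced cluster switches, it is $\sqrt{dmnT}+nH+S\Psi$ up to logarithmic factors, with $H$ and $\Psi$ explicit. The price $\Psi$ of a switch passes through up to four regimes and eventually stops growing with $T$. Consequently, order $\sqrt T$ switches leave the leading term unchanged. The result is statistical: our algorithm does not run in polynomial time.

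## 1. Introduction

In a linear contextual bandit, a learner repeatedly chooses among actions described by vectors in $\mathbb R^d$ and receives a noisy linear payoff. A recommender faces one such problem per user. Online clustering of bandits (Gentile et al., 2014) assumes that the users share a few unknown parameter vectors, so that their feedback can be pooled.

Cheng et al. (2023) study the version in which all users act in every round. At unit noise level, their main result (Theorem 3) states that the CLUB-HG algorithm has regret

$$\tilde O\Big(\frac{n}{\lambda\gamma^2}+d\sqrt{mnT}\Big). \tag{1}$$

Here $\gamma$ separates the clusters and $\lambda$ is the smallest eigenvalue of the actions' second-moment matrix.

CLUB-HG lets users move between estimated clusters, but (1) requires the true memberships to be fixed. A user who really moves is harder to serve than a new user. The move is unannounced, and it may affect only actions that the learner has stopped choosing. Generic methods for changing environments pay order $\sqrt{SnT}$ for $S$ switches. We ask what a switch costs under the assumptions of (1), where each menu consists of $L$ independent actions. Our contributions are the following.

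- We give an algorithm, CLUB-M, whose expected regret for fixed $L$ is $\tilde O(\sqrt{dmnT}+nH+S\Psi+nmd)$. The start-up cost satisfies $H\le 1/(\lambda\gamma^2)$. With $\tau=nT/S$, the price of a switch is

$$\Psi=\min\left\{\sqrt\tau,\ \ \Big(\frac{\tau^{L^2-L-1}}{(\lambda\gamma^2)^{L}}\Big)^{\frac1{2L^2-L-1}},\ \ \Big(\frac{\tau^{L-2}}{\lambda^L\gamma^2}\Big)^{\frac1{2L-2}},\ \ \frac1{\lambda^{L-1}\gamma}\right\}. \tag{2}$$

- We prove matching lower bounds for the first three terms, covering all four entries of (2). The remaining term $nmd$ is absorbed once $T\ge nmd$.
- We show that the horizon-free price $1/(\lambda^{L-1}\gamma)$ is attainable without knowing $S$, $\gamma$ or $\lambda$.

### 1.1. Related Work

Gentile et al. (2014) and Li et al. (2019) cluster users by comparing individual estimates, under an additional variance condition on the actions. Li et al. (2025) remove that condition by exploring uniformly. Over $nT$ interactions and with $\gamma$ known, their bound is $\tilde O(nd/(\lambda\gamma^2)+d\sqrt{mnT})$. It is the best published bound we know under the two assumptions used here. Pal et al. (2023) and Lu & Zhang (2026) treat clusters over a fixed finite set of arms. Ma et al. (2026) cluster users in a nonparametric model with independent candidates, and they also use the quantile formula for the winner of a menu. These results concern fixed memberships.

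The closest work with changing memberships is Li, Wu & Wang (2021). They obtain an additive cost per change under a further detectability assumption: each change must alter a given fraction of the payoffs by a given amount. Hong et al. (2020) study switching latent states, with regret polynomial in the horizon. Without structure, even a bounded number of switches forces regret of order $\sqrt T$ (Garivier & Moulines, 2011). Our lower bound borrows their device of hiding a change in a poorly explored block. We know of no earlier determination of the price (2).

Our algorithm uses several established tools:

- fixed share (Herbster & Warmuth, 1998), and tracking within a small unknown pool of predictors (Bousquet & Warmuth, 2002; Herbster et al., 2020);
- Exp4 (Auer et al., 2002);
- inverse-gap exploration driven by online regression (Abe & Long, 1999; Foster & Rakhlin, 2020);
- the exponential-moment analysis of squared-loss weights (see Zhang, 2022).

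That random contexts can provide exploration for free is known from Kannan et al. (2018) and Bastani et al. (2021). We add a probing rule that weights an action by both its rank and its gap. We also combine the tools so that errors in the centers and errors in the memberships are charged at different rates.

## 2. Notation and Preliminaries

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. For a law $\mu$ on $\mathbb B$, write $\|w\|_\mu^2=\mathbb E_{x\sim\mu}(w^\top x)^2$. The symbol $\lesssim$ hides absolute constants only.

In round $t\in[T]$, user $i\in[n]$ has an unknown vector $\theta_{i,t}\in\mathbb B$. The array $(\theta_{i,t})$ is arbitrary and fixed in advance. At most $S\le nT$ pairs $(i,t)$ satisfy $\theta_{i,t}\ne\theta_{i,t+1}$, and we call these pairs *switches*.

As in Section 2 of Cheng et al. (2023), each user receives its own menu $x^1,\dots,x^L$, where $L\ge2$. All users choose simultaneously. User $i$ plays $x_{i,t}$ and observes $y_{i,t}=\theta_{i,t}^\top x_{i,t}+\epsilon_{i,t}$. Given the past and the round's menus and choices, the noises are independent, centered and 1-sub-Gaussian. Feedback is shared at the end of the round.

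**Assumption 1 (Well-separatedness).** The vectors $\theta_{i,t}$ take at most $m$ values, called centers. Distinct centers are at distance at least $\gamma\in(0,1]$.

**Assumption 2 (Action regularity).** All actions in all menus are independent draws, independent of the past, from an unknown law of $X\in\mathbb B$ with $\mathbb E XX^\top\succeq\lambda\,\mathrm{Id}$, where $\lambda>0$.

Clusters may have any sizes, and a center may first appear at any time. The regret is

$$R(T)=\sum_{t=1}^T\sum_{i=1}^n\Big(\max_{l\le L}\theta_{i,t}^\top x_{i,t}^l-\theta_{i,t}^\top x_{i,t}\Big).$$

Unless stated otherwise, the learner knows $T$ and the bounds $m,S,\gamma,\lambda$.

For an exploration rate $\rho\in(0,1]$, define

$$I(\rho)=\lambda\gamma^2\max\{\lambda,\rho^{1/L}\}^{L-1},\qquad r_\infty=\frac1{\lambda^{L-1}\gamma},$$

$$r(\rho)=\min\big\{\rho^{-1},\ \rho^{2/L-1}I(\rho)^{-1/L},\ r_\infty\big\}. \tag{3}$$

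The function $r$ is continuous and nonincreasing, with $1\le r(\rho)\le1/\rho$. For $S\ge1$, let $\rho_*\in(0,1]$ solve $\rho_*\tau=r(\rho_*)$.

Expanding $I$ writes $r$ as a minimum of four monomials $A\rho^{-b}$, with $b=1$, $(L^2-L-1)/L^2$, $(L-2)/L$ and $0$. Each meets the line $\rho\tau$ at height $(A\tau^b)^{1/(1+b)}$, and these heights are the entries of (2). Hence

$$r(\rho_*)=\Psi,\qquad \rho_*nT=S\Psi. \tag{4}$$

For $S=0$, set $\rho_*=0$ and $S\Psi=0$. Finally, let

$$H=\min\big\{(\lambda\gamma^2)^{-L/(L+1)},\ \lambda^{-L/2}\gamma^{-1},\ \sqrt T\big\}.$$

Substitution gives

$$I(1/H)\le H^{-2},\quad\text{with equality if }H<\sqrt T. \tag{5}$$

## 3. Online Clustering of Bandits with Migrating Users

Put $\xi=\gamma/(4nT)$ and $\Lambda=\log(12mnT/\gamma)$. Let $\mathcal N\subset\mathbb B$ be a $\xi$-net of size at most $(3/\xi)^d$. A *codebook* is a nonempty subset of $\mathcal N$ with at most $m$ elements. The family $\mathcal C$ of codebooks satisfies $\log|\mathcal C|\le md\Lambda$.

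CLUB-M maintains three kinds of weights.

- The distribution $q_i^C$ on $C$ tracks the center to which user $i$ belongs if $C$ is the right codebook. Its mean is $\omega_i^C$.
- The distribution $Q$ on $\mathcal C$ favors codebooks that earn high payoffs. It determines the recommendations.
- The distribution $P$ on $\mathcal C$ favors codebooks that predict well. It is used only to decide which actions are cheap to explore.

The parameters are

$$\rho_0=\min\Big\{1,\sqrt{\tfrac{Lmd}{nT}}\Big\},\qquad \rho_2=\max\{\rho_0,\rho_*\},\qquad \rho_1=\max\{\rho_2,1/H\},$$

$$K_1=md+n+S,\qquad K_2=md+S,\qquad \eta=\min\Big\{\tfrac1{14nL},\sqrt{\tfrac{md}{LnT}}\Big\}.$$

To break ties, the learner attaches an independent uniform tag to every action. The *$\omega$-score* of an action $x$ is the pair $(\omega^\top x,\text{tag})$, ordered lexicographically. The *$\omega$-top* slot of a menu is the one with the highest score.

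**Algorithm 1 (CLUB-M).** The run stops after round $T$.

1. *Calibration.* Let $M=\lceil32d\Lambda/\rho_0\rceil$. Play slot 1 for $\lceil M/n\rceil$ rounds and store the first $M$ tagged actions played.
2. Make $Q$ and every $q_i^C$ uniform.
3. Phase 1 lasts $\lceil2^{15}\Lambda H^2\rceil$ rounds, and phase 2 takes the remaining rounds. At the start of phase $k$, make $P$ uniform and set $\rho=\rho_k$ and $\alpha=md/(4K_k)$.
4. In each round, every user $i$ independently does the following.
   - Form the *pilot* $\tilde\omega_i=\sum_CP(C)\omega_i^C$.
   - Draw $C\sim Q$ and then $\omega\sim q_i^C$.
   - Choose a slot $l_i$ by Algorithm 2 with input $(\omega,\tilde\omega_i,\rho)$. Play its action $x_i$ and observe $y_i$.
5. Let $p_i(l)$ be the overall probability of slot $l$ given the past and the tagged menu. Let $\pi_i^C(l)$ be the probability that $l$ is $\omega$-top for $\omega\sim q_i^C$. After each round, update simultaneously

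$$\tilde q_i^C(c)\propto q_i^C(c)\,e^{-(y_i-c^\top x_i)^2/4},\qquad q_i^C\leftarrow(1-\xi)\tilde q_i^C+\xi/|C|,$$

$$P(C)\propto P(C)\exp\Big(-\alpha\sum_i(y_i-x_i^\top\omega_i^C)^2\Big),\qquad Q(C)\propto Q(C)\exp\Big(\eta\sum_i\frac{\pi_i^C(l_i)}{p_i(l_i)}y_i\Big).$$

### 3.1. Probing by Rank and Gap

For a tagged action, let $U_\omega$ be the probability that a fresh tagged action has a lower $\omega$-score. For a random action, $U_\omega$ is uniform on $[0,1]$. Given its content, a slot is $\omega$-top with probability $U_\omega^{L-1}$.

Greedy play therefore observes highly ranked actions for free, and deliberate exploration should go to the low ranks. Let $\hat U_\omega$ be the empirical version of $U_\omega$ on the calibration sample.

**Algorithm 2 (Probing).** The input is $(\omega,\tilde\omega,\rho)$.

1. Set $r=r(\rho)$ and $\kappa=\min\{8,r^{-L}\rho^{1-L}\}$. Compute the pilot gaps $g_l=\max_{l'}\tilde\omega^\top(x^{l'}-x^l)$.
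2. Set
$$\psi=\frac14\min\left\{1,\frac{\rho}{(\hat U_\omega(x^1)+\rho)(g_1+\kappa)}\right\}.$$
3. With probability $\psi$, *probe* by playing slot 1. With probability $L\eta$, play a uniform slot. Otherwise play the $\omega$-top slot.

The last option has probability at least $1/2$, and every slot has probability at least $\eta$.

## 4. Performance Guarantees

We first analyze one call of Algorithm 2, and then the whole run. Complete proofs are in the appendices.

### 4.1. Probing by Rank and Gap

Call the calibration *accurate* if, for all $\omega\in\mathcal N$, all $\rho\ge\rho_0$ and almost all tagged actions,

$$(U_\omega+\rho)/4\le\hat U_\omega+\rho\le5(U_\omega+\rho). \tag{6}$$

Appendix A.1 shows that this fails with probability at most $1/(nT)$. Let $\mathrm{Reg}_\theta(c)$ be the expected regret under $\theta$ of the $c$-top slot of a fresh menu.

**Lemma 1.** Assume (6). Run Algorithm 2 with $\omega\in\mathcal N$, $\tilde\omega\in\mathbb B$ and $\rho\in[\rho_0,1]$, and let $\mu$ be the law of the action played. Let $\theta,c\in\mathbb B$ with $\|c-\theta\|\ge\gamma/2$. Write $\tilde\omega-\theta=v+v'$ with $\|v\|\le2$.

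(a) Every $w$ satisfies $\|w\|_\mu^2\ge\lambda^L\|w\|^2$. Moreover, $\|c-\theta\|_\mu^2\ge I(\rho)/1600$.

(b) The expected regret of probing under $\theta$ is $\lesssim\Lambda\rho+Lr\|v\|_\mu^2+\|v'\|$.

(c) $\mathrm{Reg}_\theta(c)\lesssim Lr_\infty\log(er_\infty)\,\|c-\theta\|_\mu^2$. This part also holds with $\psi=0$ and without calibration.

(d) $\mathrm{Reg}_\theta(c)\lesssim\rho+L\Lambda r\big(\|c-\theta\|_\mu^2+\|v\|_\mu^2\big)+\|v'\|$.

The vector $c$ need not be related to $\omega$. Thus the data collected while following one codebook control the mistakes of another. All four statements are preserved by averaging over $\omega$.

### 4.2. Regret Analysis

**Theorem 1.** Under Assumptions 1 and 2, with at most $S$ switches, CLUB-M satisfies

$$\mathbb E R(T)\lesssim\Lambda^2\Big[\sqrt{LdmnT}+L\big(nH+S\Psi+nmd\big)\Big].$$

*Proof sketch.* Condition on an accurate calibration sample. Let $C^\circ$ be the codebook obtained by rounding the true centers to $\mathcal N$. Let $\mu_{i,t}$ be the law of $x_{i,t}$ given the past. A subscript $t$ on a weight denotes its value at the start of round $t$. Define

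$$\mathcal L_{i,t}=\sum_{c\in C^\circ}q_{i,t}^{C^\circ}(c)\|c-\theta_{i,t}\|_{\mu_{i,t}}^2,\qquad R_{i,t}(C)=\sum_{c\in C}q_{i,t}^C(c)\,\mathrm{Reg}_{\theta_{i,t}}(c).$$

The symbol $\sum^{(k)}$ denotes summation over all users and all rounds of phase $k$.

**Track the memberships.** Only phase 1 pays for the $n$ initial memberships.

**Lemma 2.** $\mathbb E\sum^{(k)}\mathcal L_{i,t}\lesssim\Lambda K_k$ for $k=1,2$.

**Control the pilot.** Simultaneous users can repeat the same mistake. We put that effect in a separate error $v'$, which Lemma 1 does not multiply by $r$.

**Lemma 3.** There are decompositions $\tilde\omega_{i,t}-\theta_{i,t}=v_{i,t}+v'_{i,t}$, determined by the past, with $\|v_{i,t}\|\le2$ and

$$\mathbb E\sum\nolimits^{(k)}\|v_{i,t}\|_{\mu_{i,t}}^2\lesssim\Lambda K_k,\qquad \mathbb E\sum\nolimits^{(k)}\|v'_{i,t}\|\lesssim\Lambda nmd.$$

**Learn the centers.** The weights $Q$ range over codebooks only, so their learning cost does not involve $S$.

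**Lemma 4.** Summing over both phases,

$$\mathbb E\sum_{i,t}\sum_CQ_t(C)R_{i,t}(C)\le2\,\mathbb E\sum_{i,t}R_{i,t}(C^\circ)+\frac{2md\Lambda}\eta+112\,\eta LnT.$$

Lemma 1(d) converts Lemmas 2 and 3 into a bound on the regret of $C^\circ$. Lemma 4 transfers that bound to the algorithm. Appendix B gives the details. □

### 4.3. Discussion

Let $\mathfrak R$ be the minimax expected regret over the instances of Section 2.

**Theorem 2.** Let $d\ge3$, $m\ge2$, $\lambda\le1/(8d)$ and $\gamma\le1/4$. There is $\zeta_L>0$, depending only on $L$, such that:

(i) $\mathfrak R\ge\zeta_LS\Psi$ if $S\ge2$ and $T\ge\Psi^2$;

(ii) $\mathfrak R\ge\zeta_LnH$;

(iii) $\mathfrak R\ge\zeta_L\sqrt{dmnT}$ if $m\le\min\{n,(4\gamma)^{-\lfloor d/3\rfloor}\}$ and $nT\ge md^2$.

Part (i) holds even with two known centers and a known action law. Its condition $T\ge\Psi^2$ is automatic if $S\ge n$ or $T\ge r_\infty^2$. For fixed $L$, under the conditions of Theorem 2 and for $T\ge nmd$, we conclude that

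$$\mathfrak R=\tilde\Theta\big(\sqrt{dmnT}+nH+S\Psi\big).$$

The last entry of (2) requires no tuning to the switches or to the gap.

**Corollary 1.** Run CLUB-M with $\xi=1/(4nT)$, $\psi=0$, a single phase, and no calibration or pilot. This version does not use $S$, $\gamma$ or $\lambda$, and it satisfies

$$\mathbb ER(T)\lesssim\log^2(12mnT)\Big[\sqrt{LdmnT}+Lnmd+\frac{L(n+S)}{\lambda^{L-1}\gamma}\Big].$$

*Remark 1 (Comparison with (1)).* Fix $L$. For $S=0$ and $T\ge nm$, Theorem 1 implies the rate (1) in expectation, and its $\sqrt T$ term is smaller by a factor $\sqrt d$. That smaller term survives $S\asymp\lambda^{L-1}\gamma\sqrt{dmnT}$ switches. By Theorem 2, this tolerance is optimal for large $T$, up to logarithms. A generic charge of $\sqrt{SnT}$ would tolerate only $S\lesssim md$.

*Remark 2 (The regimes).* For $L=2$, the price is

$$\Psi=\min\big\{\tau^{1/2},\ \tau^{1/5}(\lambda\gamma^2)^{-2/5},\ (\lambda\gamma)^{-1}\big\}.$$

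In general, the four entries of (2) describe four situations.

1. Switches are too frequent for separation to help.
2. Probes reveal the separation between the centers.
3. Forced choices reveal the separation, while probes limit the harm of an undetected switch.
4. Probing is no longer worth its cost.

## 5. Conclusion and Future Work

The rate (1) does not need fixed memberships. For fixed menu size and long horizons, the optimal cost of a switch is (2), up to logarithms.

Our guarantees hold in expectation, whereas Cheng et al. (2023) state theirs with high probability. They also have factors of $L$ that (1) does not have. CLUB-M enumerates exponentially many codebooks, and we report no experiments. It remains open to attain (2) in polynomial time, to attain its intermediate regimes without knowing $S$, and to remove the term $nmd$ for short horizons.

## A. Calibration and Proof of Lemma 1

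### A.1. Calibration

Fix $\omega\in\mathcal N$. Almost surely $\hat U_\omega=\hat F(U_\omega)$, where $\hat F$ is the empirical distribution function of $M$ independent uniform variables.

At each dyadic level $s=2^{-j}\in[\rho_0,1]$, Chernoff's bounds give $s/2\le\hat F(s)\le2s$ except with probability $2e^{-M\rho_0/8}\le2e^{-4d\Lambda}$. There are at most $2\Lambda$ levels and $e^{d\Lambda}$ vectors. So all these inequalities hold with probability at least $1-1/(nT)$.

On that event, monotonicity gives $U_\omega/4\le\hat U_\omega\le4U_\omega$ above the smallest level. Below it, $U_\omega<2\rho_0$ and $\hat U_\omega\le4\rho_0$. Both cases imply (6).

### A.2. Proof of Lemma 1

Write $U_l=U_\omega(x^l)$. Slot 1 is played with probability at least $1/2$ when it is top, and always with probability at least $\psi$. Hence, for every bounded $f$,

$$\mathbb E\big[f(x^1)^2U_1^{L-1}\big]\le2\,\mathbb E_\mu f^2,\qquad \mathbb E\big[f(x^1)^2\psi\big]\le\mathbb E_\mu f^2. \tag{7}$$

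We also use an elementary bound. For $k,r>0$ and $u_0=(rk)^{-1/(L-1)}$,

$$\int_0^1\min\Big\{k,\frac1{ru^{L-1}}\Big\}\,du\le\int_0^1k\min\Big\{1,\frac{u_0}u\Big\}\,du\le ku_0\Big(1+\log_+\frac1{u_0}\Big). \tag{8}$$

**Part (a).** For a unit vector $w$, Jensen's inequality gives

$$\|w\|_\mu^2\ge\mathbb E\min_l(w^\top x^l)^2=\int_0^1\Pr\big((w^\top X)^2>s\big)^L\,ds\ge\lambda^L.$$

If $U_1\ge\rho^{1/L}$, slot 1 is played with conditional probability at least $\rho^{1-1/L}/2$. Otherwise, (6) and $g_1+\kappa\le10$ give $\psi\ge\rho^{1-1/L}/400$. So we also have $\|w\|_\mu^2\ge\lambda\rho^{1-1/L}/400$. Taking the larger bound and using $\|c-\theta\|\ge\gamma/2$ proves (a).

**Part (c).** Put $w=c-\theta$. The regret of the $c$-top slot is at most $2\max_l|w^\top x^l|$, so $\mathrm{Reg}_\theta(c)\le2L\,\mathbb E|w^\top x^1|$. Pointwise,

$$|w^\top x^1|\le\min\Big\{\|w\|,\frac1{r_\infty U_1^{L-1}}\Big\}+r_\infty(w^\top x^1)^2U_1^{L-1}.$$

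By (7), the second term has mean at most $2r_\infty\|w\|_\mu^2$.

For the first term, apply (8) with $k=\|w\|\in[\gamma/2,2]$. Then $u_0\le2\lambda$ and $\log_+(1/u_0)\le\log(2r_\infty)$, so its mean is $\lesssim\lambda\|w\|\log(er_\infty)$. Finally,

$$\lambda\|w\|\le2r_\infty\lambda^L\|w\|^2\le2r_\infty\|w\|_\mu^2.$$

This argument used neither probes nor calibration.

**A bound on large errors.** Let $f:\mathbb B\to[0,8]$ and write $f_l=f(x^l)$. Define

$$a_l=\min\Big\{\kappa,\frac1{rU_l^{L-1}}\Big\},\qquad \Xi=\sum_lf_l\,\mathbf 1\{f_l>a_l,\ g_l\le f_l\},\qquad \Gamma=\max_l(f_l-g_l).$$

Some slot has $g_l=0$, so $\Gamma\ge0$. We claim that

$$\Gamma\le\max_la_l+\Xi,\qquad \mathbb E\,\Xi\le82Lr\,\mathbb E_\mu f^2. \tag{9}$$

The first inequality follows by considering a slot that attains $\Gamma$. For the second, the slots are exchangeable, so it suffices to bound the term $l=1$. When that term is nonzero, one of two cases holds.

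- Suppose $f_1>1/(rU_1^{L-1})$. Then $f_1\le rf_1^2U_1^{L-1}$.
- Suppose $\kappa<f_1\le1/(rU_1^{L-1})$ and $g_1\le f_1$. Then $\kappa<8$, so $r\kappa=(r\rho)^{1-L}\ge1$. It follows that $U_1\le r\rho$ and $rf_1\ge1$. By (6), $\hat U_\omega(x^1)+\rho\le10r\rho$. Since also $g_1+\kappa\le2f_1$, we get $\psi\ge1/(80rf_1)$, that is, $f_1\le80rf_1^2\psi$.

Now (7) proves (9).

Suppose in addition that $f(x)\ge|v^\top x|$ for all $x$, and let $*$ be a slot that is optimal for $\theta$. Then every slot $l$ satisfies

$$\theta^\top(x^*-x^l)\le g_l-g_*+f_l+f_*+2\|v'\|\le2g_l+2\Gamma+2\|v'\|. \tag{10}$$

**Part (b).** Take $f(x)=|v^\top x|$. By (9), (10) and $\psi\le1/4$, the expected regret of probing is at most

$$2\,\mathbb E[\psi(g_1+\kappa)]+\mathbb E\,\Xi+\|v'\|.$$

By (6), the first term is at most $2\int_0^1\frac{\rho}{u+\rho}\,du\lesssim\Lambda\rho$. The second is bounded in (9).

**Part (d).** If $r=r_\infty$, then $r_\infty\le1/\rho_0$, so $\log(er_\infty)\lesssim\Lambda$ and (c) applies.

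Otherwise take $f(x)=2|v^\top x|+2|(c-\theta)^\top x|$, which is at most 8. Let $l$ be the $c$-top slot, and let $l'$ have $g_{l'}=0$. Since $c^\top x^l\ge c^\top x^{l'}$,

$$g_l\le(\tilde\omega-c)^\top(x^{l'}-x^l)\le\frac{f_l+f_{l'}}2+2\|v'\|\le\frac{g_l}2+\Gamma+2\|v'\|.$$

With (10), this gives $\mathrm{Reg}_\theta(c)\le6\,\mathbb E\Gamma+10\|v'\|$. In view of (9), it remains to bound $\mathbb E\max_la_l$.

- If $r=1/\rho$, then $\max_la_l\le\kappa=\rho$.
- If $r=\rho^{2/L-1}I(\rho)^{-1/L}$, apply (8) with $k=r^{-L}\rho^{1-L}$, for which $u_0=r\rho\ge\rho$. Together with (a), this gives
$$\mathbb E\max_la_l\lesssim L\Lambda r^{1-L}\rho^{2-L}=L\Lambda rI(\rho)\lesssim L\Lambda r\|c-\theta\|_\mu^2.$$

This proves (d). □

## B. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the history before round $t$. For $w\in\mathbb B$ determined by that history, put $h=(w-\theta_{i,t})^\top x_{i,t}$ and

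$$Z_{i,t}(w)=(y_{i,t}-w^\top x_{i,t})^2-\epsilon_{i,t}^2=h^2-2h\epsilon_{i,t}.$$

Replacing squared losses by $Z_{i,t}$ changes none of the normalized weights.

For $0<\alpha\le1/4$, integrating out the noise bounds the mean of $e^{-\alpha Z_{i,t}(w)}$ by $e^{-\alpha h^2/2}$. Since $|h|\le2$, this is at most $1-\alpha h^2/4$. Therefore

$$\mathbb E_tZ_{i,t}(w)=\|w-\theta_{i,t}\|_{\mu_{i,t}}^2,\qquad \mathbb E_te^{-\alpha Z_{i,t}(w)}\le1-\frac\alpha4\|w-\theta_{i,t}\|_{\mu_{i,t}}^2. \tag{11}$$

Exponential bounds of this kind multiply across users. To see this, integrate out the noises first, and then use the conditional independence of the users' menus and choices.

### B.1. Proof of Lemma 2

Fix a user with $S_i$ switches, and drop the indices $i$ and $C^\circ$. Let $z_t\in C^\circ$ be the rounding of $\theta_t$, and set $z_{T+1}=z_T$. Every other element of $C^\circ$ is at distance at least $\gamma/2$ from $\theta_t$.

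Let $D_t=\sum_cq_t(c)e^{-Z_t(c)/4}$. By (11) and Jensen's inequality, $\mathbb E_t[-\log D_t]\ge\mathcal L_t/16$. The update rule gives

$$-\log D_t=Z_t(z_t)/4+\log\tilde q_t(z_t)-\log q_t(z_t),$$

$$\log\tilde q_t(z_t)\le\log q_{t+1}(z_{t+1})+2\xi+\Lambda\,\mathbf 1\{z_{t+1}\ne z_t\}.$$

The second line uses $q_{t+1}\ge(1-\xi)\tilde q_t$ and $q_{t+1}\ge\xi/m\ge e^{-\Lambda}$. Since $\mathbb E_tZ_t(z_t)\le\xi^2$, telescoping from any round $s$ after calibration yields

$$\frac1{16}\,\mathbb E\sum_{t=s}^T\mathcal L_t\le\mathbb E\log\frac1{q_s(z_s)}+\Lambda S_i+3\xi T. \tag{12}$$

The first term on the right is at most $\Lambda$. Summing over users proves the claim for phase 1.

If phase 2 is nonempty, let $s$ be its first round. At most $S$ users ever switch, and together they contribute at most $\Lambda S$ to the first term of (12). It suffices to show that every other user contributes at most $2/n$.

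For such a user, write $z=z_t$ and $O_t=\sum_{c\ne z}q_t(c)/q_t(z)$. Then $\log(1/q_t(z))\le O_t$, and

$$O_{t+1}\le\frac1{1-\xi}\Big(\sum_{c\ne z}\frac{q_t(c)}{q_t(z)}e^{-(Z_t(c)-Z_t(z))/4}+\xi\Big).$$

Let $h=(c-\theta)^\top x_t$ and $h_0=(z-\theta)^\top x_t$, so that $|h_0|\le\xi$. After the noise is integrated out, the exponent is at most

$$-\frac{h^2-h_0^2}4+\frac{(h-h_0)^2}8\le-\frac{h^2}8+\xi.$$

Because phase 2 exists, $H<\sqrt T$, and (5) gives $I(\rho_1)\ge H^{-2}$. Using $e^{-h^2/8}\le1-h^2/16$ and Lemma 1(a), we obtain throughout phase 1

$$\mathbb E_tO_{t+1}\le\exp\Big(3\xi-\frac1{25600H^2}\Big)O_t+2\xi.$$

The initial value of $O_t$ is at most $m$. The length of phase 1 therefore gives $\mathbb EO_s\le e^{3\xi T}(me^{-\Lambda}+2\xi T)\le2/n$. □

### B.2. Proof of Lemma 3

Work within phase $k$, and put $\mathcal E_t(C)=\sum_i\|\omega_{i,t}^C-\theta_{i,t}\|_{\mu_{i,t}}^2$. By (11),

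$$\mathbb E_t\exp\Big(-\alpha\sum_iZ_{i,t}(\omega_{i,t}^C)\Big)\le e^{-\alpha\mathcal E_t(C)/4}\le1-\tfrac18\min\{1,\alpha\mathcal E_t(C)\}.$$

The product of the normalizers of $P$ over the phase is at least $|\mathcal C|^{-1}\exp\big(-\alpha\sum^{(k)}Z_{i,t}(\omega_{i,t}^{C^\circ})\big)$. Taking logarithms and expectations gives

$$\frac18\,\mathbb E\sum_t\sum_CP_t(C)\min\{1,\alpha\mathcal E_t(C)\}\le md\Lambda+\alpha\,\mathbb E\sum_t\mathcal E_t(C^\circ)\lesssim md\Lambda. \tag{13}$$

The last step uses Lemma 2 and $\mathcal E_t(C^\circ)\le\sum_i\mathcal L_{i,t}$, which holds by convexity.

Let $\mathcal B_t=\{C:\alpha\mathcal E_t(C)>1\}$. Define

$$v_{i,t}=\sum_{C\notin\mathcal B_t}P_t(C)(\omega_{i,t}^C-\theta_{i,t}),$$

and let $v'_{i,t}$ be the same sum over $\mathcal B_t$. Then $\|v_{i,t}\|\le2$ and $\|v'_{i,t}\|\le2P_t(\mathcal B_t)$. By convexity,

$$\sum_i\|v_{i,t}\|_{\mu_{i,t}}^2\le\sum_{C\notin\mathcal B_t}P_t(C)\mathcal E_t(C).$$

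Both claims now follow from (13), because $md/\alpha=4K_k$. □

### B.3. Proof of Lemma 4

Fix a round and a codebook $C$. Let $o_i$ be the best expected payoff in user $i$'s menu. Put $w_i=\pi_i^C(l_i)/p_i(l_i)\le1/\eta$, and define

$$Y_{i,t}(C)=w_iy_{i,t}-o_i,\qquad V_i(C)=\mathbb E_tw_i^2.$$

Then $\mathbb E_tY_{i,t}(C)=-R_{i,t}(C)$. Since $\mathbb E_tw_i=1$, we have $1\le V_i(C)\le1/\eta$. Since $p_i\ge\frac12\sum_CQ_t(C)\pi_i^C$, we also have $\sum_CQ_t(C)V_i(C)\le2L$.

Integrating out the noise bounds the mean of $e^{\eta Y_{i,t}(C)}$ by $e^G$, where

$$G=\eta w_i\theta_{i,t}^\top x_{i,t}-\eta o_i+\eta^2w_i^2/2,\qquad |G|\le\tfrac32\eta w_i+\eta\le2.$$

On this range $e^G\le1+G+2G^2$. Hence $\mathbb E_te^G\le1-\eta R_{i,t}(C)+14\eta^2V_i(C)$.

Put $A=\eta\sum_iR_{i,t}(C)$ and $B=14\eta^2\sum_iV_i(C)$. Both lie in $[0,1]$ because $\eta\le1/(14n)$. Multiplying over users,

$$\mathbb E_t\exp\Big(\eta\sum_iY_{i,t}(C)\Big)\le e^{-A+B}\le1-A/2+2B.$$

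Subtracting $o_i$ does not change $Q$. With this shift, the expected logarithm of the normalizer of $Q$ in round $t$ is at most

$$-\frac\eta2\sum_i\sum_CQ_t(C)R_{i,t}(C)+56\eta^2Ln.$$

The sum of these logarithms over all rounds is at least $-\log|\mathcal C|+\eta\sum_{i,t}Y_{i,t}(C^\circ)$. Taking expectations and rearranging proves the lemma. □

### B.4. Proof of Theorem 1 and Corollary 1

Calibration and its failure event cost at most $2(M+n)+2\lesssim n+\Lambda(d+\sqrt{dnT})$. Condition on an accurate calibration sample.

The conditional regret of one user in one later round is at most the sum of three terms: $2L\eta$ for uniform play, the regret of probing, and $\sum_CQ_t(C)R_{i,t}(C)$.

The rounding of $\theta_{i,t}$ has $\mathrm{Reg}_{\theta_{i,t}}$ at most $2\xi$. Lemma 1(d) applies to every other element of $C^\circ$. In phase $k$, therefore,

$$R_{i,t}(C^\circ)\lesssim\xi+\rho_k+L\Lambda r(\rho_k)\big(\mathcal L_{i,t}+\|v_{i,t}\|_{\mu_{i,t}}^2\big)+\|v'_{i,t}\|.$$

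Let $T_k$ be the number of rounds played in phase $k$. Lemma 1(b) and Lemmas 2–4 bound the expected regret after calibration, up to an absolute constant, by

$$\Lambda\big(Lnmd+\sqrt{LdmnT}\big)+\sum_{k=1}^2\Big[\Lambda\rho_knT_k+L\Lambda^2r(\rho_k)K_k\Big].$$

By (4) and $T_1\lesssim\Lambda H^2$,

$$\sum_k\rho_knT_k\lesssim\sqrt{LdmnT}+S\Psi+\Lambda nH.$$

By (3), (4) and monotonicity, we have $r(\rho_k)\le1/\rho_0$, $S\,r(\rho_k)\le S\Psi$ and $r(\rho_1)\le H$. Hence

$$L\sum_kr(\rho_k)K_k\lesssim Lmd+\sqrt{LdmnT}+LnH+LS\Psi.$$

This proves Theorem 1. □

For Corollary 1, put $\Lambda=\log(12mnT)$. If $r_\infty\ge T$, the claim follows from $R(T)\le2nT$.

Otherwise $\gamma\ge1/T\ge4\xi$ and $\log(er_\infty)\le\Lambda$. Lemma 1(c) then gives $R_{i,t}(C^\circ)\lesssim\xi+L\Lambda r_\infty\mathcal L_{i,t}$. Neither (12) nor Lemma 4 uses probes. The former, with $s=1$, gives $\mathbb E\sum_{i,t}\mathcal L_{i,t}\lesssim\Lambda(n+S)$. The latter completes the proof. □

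## C. Proof of Theorem 2

All noises in this section are standard Gaussian. We use three standard facts. For the first two, see Lattimore & Szepesvári (2020, Chapters 14 and 15).

- For two instances with the same action law, the divergence between the laws of the history is half the expected sum of the squared differences of the played means. The expectation is under the first instance.
- For any event $A$, $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Bretagnolle–Huber).
- If $Y$ is centered and sub-Gaussian with variance proxy $k$ under $\mathbb P'$, then $\mathbb E_{\mathbb P}Y\le\sqrt{2k\,\mathrm{KL}(\mathbb P\|\mathbb P')}$. This follows from the Donsker–Varadhan formula.

### C.1. Hiding One Block

Fix $\rho\in(0,1]$, and write $I=I(\rho)$ and $r=r(\rho)$. Define

$$u=\max\{\lambda,\rho^{1/L}\},\qquad J=\max\{I,\rho^2\},\qquad \ell=\lfloor1/J\rfloor,$$

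$$\delta_0=\min\{J/\rho,\ \max(\gamma,\rho)\},\qquad p=(J/\delta_0^2)^{1/L}.$$

These quantities satisfy

$$u\le p\le1,\qquad p\delta_0/J\ge r\ge J^{-1/2}. \tag{14}$$

Indeed, $\delta_0^2\ge J$ gives $p\le1$. Each entry of (3) is at least $J^{-1/2}$, because $\rho^2\le J$ and $\lambda^L\gamma^2\le I\le J$. For the other two inequalities there are three cases.

- If $I\le\rho^2$, then $\delta_0=\rho$ and $p=1$. So $p\delta_0/J=1/\rho$.
- If $\rho^2<I\le\rho\gamma$, then $\delta_0=I/\rho\le\gamma$. Thus $p^L=\rho^2/I\ge\rho$ and $p^L\ge I/\gamma^2\ge\lambda^L$. Also $p\delta_0/J=\rho^{2/L-1}I^{-1/L}$.
- If $I>\max\{\rho^2,\rho\gamma\}$, then $u=\lambda$, since otherwise $I\le\rho\gamma^2$. Here $\gamma>\rho$, so $\delta_0=\gamma$ and $p=\lambda$. Thus $p\delta_0/J=r_\infty$.

Now put $\gamma'=\max\{\gamma,\rho/4\}\le1/4$, $\delta=\delta_0/8\le\gamma'/2$ and $p_0=\min\{u,1/4\}\ge\lambda$. With $\mathbf e_j$ the standard basis, the two centers are

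$$\theta^\pm=\tfrac12\mathbf e_1\pm\tfrac{\gamma'}2\mathbf e_2.$$

There are three types of actions.

| Type | Probability | Vector | Mean under $\theta^\pm$ |
|---|---|---|---|
| marker | $p_0$ | $\sqrt{\lambda/p_0}\,\mathbf e_2$ | $\pm\frac{\gamma'}2\sqrt{\lambda/p_0}$ |
| risky | $p/4$ | $\frac12\mathbf e_1+\frac\delta{\gamma'}\mathbf e_2$ | $\frac14\pm\frac\delta2$ |
| safe | the rest, at least $\frac12$ | $\frac12(\mathbf e_1+\varsigma\,\mathbf e_j)$ | $\frac14$ |

Here $\varsigma$ is a uniform sign and $j$ is uniform on $\{3,\dots,d\}$. The marker and safe actions alone ensure Assumption 2, since $\lambda\le1/(8d)$.

**Lemma 5.** Fix a user and a block of $\ell$ consecutive rounds. Consider two instances that agree up to the end of the block, except that during the block this user has vector $\theta^-$ in one and $\theta^+$ in the other. Let $R^\pm$ be the user's expected regrets in the block. There is $\zeta\in(0,1]$, depending only on $L$, such that every algorithm satisfies

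$$R^-\ge\zeta\rho\ell\quad\text{or}\quad R^+\ge\zeta r.$$

*Proof.* We may assume $R^-\le\rho\ell$. Under $\theta^-$, a marker costs at least $1/16$ unless the whole menu consists of markers. A risky action costs $\delta/2$ unless the menu has no safe action. The expected numbers of marker and risky plays in the block are therefore at most

$$\ell p_0^L+16R^-\quad\text{and}\quad\ell(2p)^L+2R^-/\delta.$$

The squared differences of the means are $\lambda\gamma'^2/p_0$ and $\delta^2$, respectively.

We have $\lambda\gamma'^2u^{L-1}\le J$. Since $p_0\ge u/4$ and $u^L\ge\rho$, this gives $\lambda\gamma'^2/p_0\le4J/\rho$. Also $\delta\le J/\rho$ and $p^L\delta^2\le J$. The divergence between the histories up to the end of the block thus satisfies

$$2\,\mathrm{KL}\le\ell J+2^L\ell J+66R^-J/\rho\le2^L+67.$$

In any round of the block, slot 1 is risky and slot 2 is safe with probability at least $p/8$, independently of the past. On this event, playing a risky action costs $\delta/2$ under $\theta^-$. Playing anything else costs at least $\delta/2$ under $\theta^+$.

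Apply the Bretagnolle–Huber inequality conditionally on this event, and sum over the block. With $\ell\ge1/(2J)$ and (14), we get

$$R^-+R^+\ge\frac{\ell p\delta}{32}\,e^{-(2^L+67)/2}\ge2\zeta r$$

for some $\zeta\in(0,1]$ depending only on $L$. Finally, $\rho\ell\le\rho r^2\le r$. So $R^-<\zeta\rho\ell$ implies $R^+\ge\zeta r$. □

### C.2. Proof of Parts (i) and (ii)

For (i), take $\rho=\rho_*$, so that $r=\Psi$. By (14), $\ell\le\Psi^2\le\min\{T,\tau\}$.

Cut each user's horizon into complete blocks of length $\ell$. This gives at least $nT/(2\ell)\ge S/2$ blocks in total. Form $\lfloor S/2\rfloor$ disjoint groups of $k$ blocks each, with $k$ as large as possible. Then $k\ge\tau/(2\ell)$.

Choose an instance at random as follows. Independently in each group, select no block with probability $1/2$, and otherwise select one block uniformly. Assign $\theta^+$ on the selected blocks and $\theta^-$ everywhere else. Every outcome has at most $S$ switches.

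Fix a group and condition on the selections in the other groups. Let $R_b^-$ be the expected regret in block $b$ when the group has no selection. Let $R_b^+$ be the expected regret in $b$ when $b$ is selected. By Lemma 5, the expected regret in the group is at least

$$\frac12\sum_b\Big(R_b^-+\frac{R_b^+}k\Big)\ge\frac\zeta2\min\{\rho_*\ell k,\Psi\}\ge\frac{\zeta\Psi}4.$$

Summing over the groups proves (i).

For (ii), take $\rho=1/H$. By (5) and (14), $J=H^{-2}$, $\ell=\lfloor H^2\rfloor\le T$ and $r\ge H$. Give each user an independent, uniform, permanent center in $\{\theta^-,\theta^+\}$. Condition on the other users' centers and apply Lemma 5 to the first $\ell$ rounds. Since $\rho\ell\ge H/2$, each user has expected regret at least $\zeta H/4$. □

### C.3. Proof of Part (iii)

We use a standard hypercube construction, with extra coordinates that separate the centers. Let $k=\lfloor d/3\rfloor$, and choose disjoint sets $A,B\subset\{2,\dots,d\}$ of size $k$. By a volume argument, the ball of radius $1/4$ in $\mathbb R^A$ contains $\gamma$-separated points $\beta_1,\dots,\beta_m$.

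Split the users into $m$ permanent clusters of size at most $2n/m$. Cluster $j$ has center

$$\tfrac12\mathbf e_1+\beta_j+\varepsilon s_j,\qquad \varepsilon^2=\frac{km}{128\,nT},$$

where the $s_j\in\{\pm1\}^B$ are independent and uniform. The condition $nT\ge md^2$ gives $\|\varepsilon s_j\|\le1/4$, so the centers lie in $\mathbb B$.

With probability $1/2$, an action is *live* and equals $\frac12(\mathbf e_1+\varsigma\mathbf e_b)$ with $b$ uniform on $B$. Otherwise it equals $\frac12(-\mathbf e_1+\varsigma\mathbf e_b)$ with $b$ uniform on $\{2,\dots,d\}$. Again $\varsigma$ is a uniform sign. Assumption 2 holds. Live actions have mean at least $1/8$, and the others have mean at most $-1/8$.

Fix a user in cluster $j$ and a round, and write $s=s_j$. With probability $2^{-L}$, exactly slots 1 and 2 are live. Condition on this event, and put $w_l=\varsigma_ls_{b_l}$ for $l=1,2$. Let $l^\circ$ be the slot played if it is live, and let $l^\circ=1$ otherwise. The regret is at least

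$$\tfrac\varepsilon2\big(\max\{w_1,w_2\}-w_{l^\circ}\big),$$

and $\mathbb E\max\{w_1,w_2\}=1/2$.

Each $b\in B$ occurs in one of the two slots with probability at most $2/k$. Given the past and the centers, the mean of $w_{l^\circ}$ is therefore $\frac2k\langle s,\phi\rangle$, where $\phi\in[-1,1]^B$ depends only on the past.

Consider the reference law in which the term $\varepsilon s$ is deleted from center $j$. Under it, $s$ is independent of the past, so $\langle s,\phi\rangle$ is centered and sub-Gaussian with variance proxy $k$. The divergence of the true joint law of the signs and the past from the reference law is at most

$$\frac{2nT}m\cdot\frac{\varepsilon^2}8=\frac k{512}.$$

Hence $\mathbb E\langle s,\phi\rangle\le k/16$, and $\mathbb Ew_{l^\circ}\le1/8$.

Every user thus has expected regret at least $2^{-L}\cdot3\varepsilon/16$ in every round. Summing over the $nT$ pairs gives $\zeta_L\sqrt{dmnT}$. □
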